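# Fractional Orders of Strict Minimizers for a Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the exact order of growth at a strict local minimizer of a maximum of $N$ smooth functions, in arbitrary finite dimension. The finite orders that occur are $1,2,3,4$ and the rationals $\ge 9/2$ if $N=2$, and $1,2$ and the rationals $\ge3$ if $N\ge4$. If $N=3$, the least non-integer order is $10/3$. For smooth unconstrained problems, the sufficient condition of Luu and Oettli, extended to real orders, certifies no non-integer exact order below $6$.

## 1. Introduction

Let $f_1,\dots,f_N$ be smooth ($C^\infty$) real functions near the origin of $\mathbb R^m$. Our subject is the problem

$$(P)\qquad \text{minimize } F(x):=\max_{1\le i\le N}f_i(x)$$

at the point $0$. Inactive functions play no role locally, so we assume $f_i(0)=0$ for all $i$.

Conditions for growth $F(x)\ge\sigma\|x\|^k$ of integer order $k$ were given by Studniarski [11] and, for minimax problems, by Luu and Oettli [8]. The sufficient condition in [8] makes sense for real $k$ too. To measure what this extension can achieve, we ask which orders exist and which of them the condition detects.

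Let $S_N$ be the set of finite exact orders of (P) as $m$ and the functions vary. We prove

$$\begin{aligned}
S_2&=\{1,2,3,4\}\cup\big(\mathbb Q\cap[\tfrac92,\infty)\big),\\
S_3\cap[1,\tfrac{10}3]&=\{1,2,3,\tfrac{10}3\},\\
S_N&=\{1,2\}\cup\big(\mathbb Q\cap[3,\infty)\big)\qquad(N\ge4).
\end{aligned}\tag{1.1}$$

For two functions, then, growth of any order below $9/2$ improves by itself to growth of order $4$. For three functions, growth of order below $10/3$ improves to order $3$. Both constants are best possible. The condition of [8], however, gains nothing from non-integer orders below $6$, even if all smooth minorants of $F$ are added to the data.

The exact order is a Łojasiewicz exponent. Its rationality is known (see Pham [9]), and Kollár [7] bounded it for polynomial data. The closest earlier results that we know restrict its value in a given dimension. Płoski [10] and de Felipe et al. [4] treat ideals in two variables over algebraically closed fields, and Gwoździewicz [6] treats one real analytic function. The restrictions (1.1) depend instead on the number of functions. The absence of non-integer orders below $3$ is the classical argument with parabolas (cf. Ben-Tal and Zowe [2]), and facts about a single function serve here only as tools. The new content of (1.1) is the position of the thresholds $9/2$, $10/3$ and $3$, with the examples that match them.

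Section 2 excludes orders, and Section 3 constructs the examples. Section 4 draws the consequences for the condition of [8].

## 2. Excluded Orders

**Definition 2.1** (cf. [8]): The origin is a strict local minimizer of real order $k$ if $F(x)\ge\sigma\|x\|^k$ near $0$ for some $\sigma>0$. The infimum $\kappa$ of these $k$ is its *exact order*. The exact order on a subset containing $0$ is defined in the same way.

In this section $\kappa<\infty$, so $F(x)>0$ for small $x\ne0$. Clearly $\kappa\ge1$. Replacing the $f_i$ by Taylor polynomials of high degree and applying [9, Section 4] shows that $\kappa$ is rational and that the infimum is attained.

We write $f=(f_1,\dots,f_N)=\ell+q+c+O(\|x\|^4)$, with $\ell,q,c$ homogeneous of degrees $1,2,3$. The symmetric bilinear map of $q$ is $q(x,y)$. Vector inequalities are componentwise, and $A\lesssim B$ means $A\le\text{const}\cdot B$. For $\lambda\in\mathbb R^N$ we put $f_\lambda=\sum\lambda_if_i$, and likewise for other vectors. Define

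$$Z=\{x\mid q(x)\le0\},\qquad L=\{x\mid q(x,\cdot)=0\},\qquad D=q(\mathbb R^m)+\mathbb R^N_+,$$

$$\Lambda(d)=\{\lambda\ge0\mid q_\lambda(d,\cdot)=0\},\qquad E(z,\eta)=q(\eta)+c'(z)\eta+\tfrac1{24}f^{(4)}(0)z^4 .$$

If $\kappa>j$, there is a *$j$-sequence*: a sequence $x_n\to0$ with $t_n:=\|x_n\|>0$, $F(x_n)=o(t_n^j)$ and $x_n/t_n\to d$. We call $d$ its direction, and we pass to subsequences without mention. On the other hand, a curve tending to $0$ on which $f\le O(\|x\|^k)$ shows that $\kappa\ge k$.

We shall use the following facts.

**(F1)** If $\phi$ is smooth and $\phi(0)\le0$, then $\phi(\tau)\le O(\tau^2)$ on at least one side of $\tau=0$.

**(F2)** Changes of coordinates and multiplication of the $f_i$ by positive smooth functions preserve $\kappa$. If some of the $f_i$ have independent gradients, then $\kappa$ is the exact order of the maximum of the others on the set where these are $\le0$. Indeed, a point with $F\le\varepsilon$ lies within $O(\varepsilon)$ of that set.

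**(F3)** Let $\phi(u,t)$ be smooth with $\phi(0,0)=0$. If the Hessian of $\phi(\cdot,0)$ at $0$ has a negative eigenvalue, then for small $t>0$ we have $\phi(u,t)<0$ at some $u=O(\sqrt t)$. If the Hessian is indefinite, both signs occur, so there is also a zero $u=O(\sqrt t)$.

**(F4)** The image of a pair of quadratic forms is convex (Dines [5]). So for $N=2$ the cone $D$ is convex. If moreover $\max_i q_i\ge0$, then $q_\mu\ge0$ for some nonzero $\mu\ge0$ (Yuan [12]).

**(F5)** An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros [3, Theorem 4.5.1]. Consequently it has even multiplicity in every nonzero polynomial that does not change sign.

**Lemma 2.2:** *Let $\ell=0$.*

*(a) If $\kappa<4$ and $d\in Z\setminus\{0\}$, then $\lambda\mapsto c_\lambda(d)$ takes both signs on $\Lambda(d)$. In particular, $\dim\Lambda(d)\ge2$.*

*(b) If $d\in L\setminus\{0\}$ and $-c(d)\in D$, then $\kappa\ge7/2$. If also $N=2$, then $\kappa\ge4$.*

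*(c) The direction $d$ of a 3-sequence satisfies $d\in Z$ and $-c(d)\in\operatorname{cl}D$. If $Z=L$, then $D$ is closed.*

**Proof:** (a) If $c_\lambda(d)\le0$ on $\Lambda(d)$, Farkas' lemma gives $w$ with $2q(d,w)+c(d)\le0$. Then $f(td+t^2w)\le O(t^4)$, a contradiction. Apply the same argument to $-d$.

(b) Let $q(y)+c(d)\le0$, taking $y=0$ if $q(y)=0$. The first assertion follows from

$$f(\tau^2d+\tau^3(1+\beta\tau)y)=\tau^6(q(y)+c(d))+\tau^7(2\beta q(y)+c'(d)y)+O(\tau^8).$$

For $N=2$, choose $\beta$ to annul one entry of the coefficient of $\tau^7$, and apply (F1) to the other component.

(c) We have $q(x_n)/t_n^3+c(d)\le o(1)$, which gives the first assertion. If $Z=L$, then $\max_i q_i(y)\gtrsim\|y\|^2$ on $L^\perp$, so $D$ is closed. □

**Lemma 2.3:** *Let $C$ be defined by $j\ge0$ independent homogeneous linear inequalities. The exact order $\kappa$ of a single smooth function $f$ on $C$ is not in $(3,4)$. If $j\le1$, it is not in $(4,5)$.*

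**Proof:** Choose coordinates in which the inequalities are sign conditions. If a partial derivative of $f$ at $0$ is nonzero, then $f$ increases linearly away from the corresponding face of $C$, and we may restrict to that face. So assume $\ell=0$. Then $q\ge0$ on $C$. The direction of a 3-sequence satisfies $q(d)=0$ and $c(d)\le0$, so $\kappa>3$ implies $\kappa\ge4$.

Let $j\le1$ and $\kappa>4$. Now $q\ge0$ everywhere. Its kernel $W$ has a complement $Y$ with $C=(C\cap W)+(C\cap Y)$, and $c\ge0$ on $C\cap W$. Split a 4-sequence as $x_n=w_n+y_n$. From

$$f(x_n)=q(y_n)+c(w_n)+O(\|y_n\|t_n^2+t_n^4)$$

we get $y_n/t_n^2\to\eta$ and $c(d)=0$, and then $E(d,\eta)\le0$. The curve $td+t^2\eta$ lies in $C$ and gives $\kappa\ge5$. □

**Proposition 2.4:** *For every $N$ we have $\kappa\notin(1,2)\cup(2,3)$. For $N=2$ we also have $\kappa\notin(3,4)$.*

**Proof:** The direction of a 1-sequence has $\ell(d)\le0$, so the ray $td$ gives $\kappa\ge2$. For a 2-sequence, $-q(d)$ also lies in the closed cone $\ell(\mathbb R^m)+\mathbb R^N_+$. Thus $\ell(w)+q(d)\le0$ for some $w$, and $td+t^2w$ gives $\kappa\ge3$.

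Let $N=2$ and $\kappa<4$. If $\ell\ne0$, use (F2) and Lemma 2.3. If $\ell=0$, Lemma 2.2(a) gives $Z=L$, and parts (b) and (c) exclude 3-sequences. □

We now turn to the two main lower bounds.

**Theorem 2.5:** *If $N=3$, then $\kappa\notin(3,10/3)$.*

**Proof:** Suppose $3<\kappa<10/3$. Fix a 3-sequence with direction $d$, and put $a=c(d)$.

*Case 1: $\ell=0$ and $d\in L$.* By Lemma 2.2(b),(c) there is $w\in Z\setminus L$. The cone $\Lambda(w)$ has dimension exactly two. Let $\lambda,\lambda'$ span its extreme rays.

For all real $s$ we have $w+sd\in Z\setminus\{0\}$ and $\Lambda(w+sd)=\Lambda(w)$. So Lemma 2.2(a) gives $c_\lambda(w+sd)\,c_{\lambda'}(w+sd)<0$. Neither factor has a real zero in $s$, so their cubic coefficients $a_\lambda,a_{\lambda'}$ vanish.

Hence $q(w,\cdot)=\nu(\cdot)a$ for a linear form $\nu\ne0$. Since $q(w)\le0$ and $a$ has entries of both signs, $q(w)=0$. Choosing $y$ with $2\nu(y)=-1$, we obtain the contradiction

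$$f(\tau^3d+\tau^4w+\tau^5y)=O(\tau^{10}).\tag{2.1}$$

*Case 2: $\ell=0$ and $d\notin L$.* As $\kappa<4$, we may take $f=q+c$. For $u\perp d$ put

$$G(u,t)=t^{-2}f(t(d+u))=q(d+u)+t\,c(d+u).$$

Near $(0,0)$ we have $\max_iG_i\gtrsim|t|^\theta$, where $\theta=\kappa-2<4/3$.

The cone $\Lambda(d)$ has dimension two and contains some $\mu\ne0$ with $a_\mu=0$. We may assume $\mu_3=1$. Every $\lambda\in\Lambda(d)$ satisfies $\lambda_iq_i(d)=0$ for all $i$, so $q_3(d)=0$. Introduce slack variables by

$$\widehat G_i=G_i+\big(\sqrt{-q_i(d)}+\zeta_i\big)^2\quad(i=1,2),\qquad \widehat G_3=G_3,$$

and append $\zeta_1,\zeta_2$ to $u$.

The part of $\widehat G(u,0)$ linear in $u$ is nonzero and is annihilated by $\Lambda(d)$. It therefore equals $s(u)b$, where $s\neq0$ is a linear form and $a,b$ form a basis of $\mu^\perp$. Since $\mu_3\ne0$, the differentials of $\widehat G_1,\widehat G_2$ at the origin span the same space as $ds,dt$. Taking linear combinations, we can write the manifold $M=\{\widehat G_1=\widehat G_2=0\}$ and the function $r=G_3|_M=\widehat G_\mu|_M$ as

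$$M:\quad s=Q(u)+t\,O(\|u\|),\quad t(1+O(\|u\|))=R(u);\qquad r=P(u)+t\,O(\|u\|),\tag{2.2}$$

with quadratic forms $P,Q,R$.

Those of $G_1,G_2$ that vanish at the origin have independent differentials. So points with $G_1,G_2\le0$ are limits of points with $G_1,G_2<0$, and therefore

$$r\gtrsim|t|^\theta\quad\text{on }M.\tag{2.3}$$

For the same reason, a displacement by $o(t_n)$ turns the 3-sequence into points of $M$ with $t\sim t_n$ and $r=o(t)$. We reach a contradiction by proving $r\gtrsim|t|$ on $M$.

The manifold $M$ is a graph over the space $T=\{u\mid s(u)=0\}$, and $s,t$ vanish on it to second order at the origin. By (2.3), $P\ge0$ on $T$. Let $K$ be the kernel of $P|_T$. Choose linear coordinates $u=(v,y,s)$, with $v\in K$, such that

$$P=\|y\|^2+s\,p(v)+\alpha s^2,\qquad R=R(v)+2R(v,y)+s\rho(v)+R_2(y,s).$$

Here $p,\rho$ are linear and $R_2$ is quadratic.

On the curve in $M$ over $(\tau v,\tau^2y)$ we have $s=\tau^2Q(v)+O(\tau^3)$ and $r=O(\tau^3)$. As $r\ge0$, in fact $r=O(\tau^4)$. Then (2.3) gives $t=o(\tau^3)$. Comparing coefficients in (2.2), we find for all $v,y$

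$$R(v)=R(v,y)=Q(v)\rho(v)=Q(v)p(v)=0 .$$

If $Q|_K=0$, the points $u=v$, $t=0$ belong to $M$. Hence $r=t=0$ on $M\cap\{y=0\}$.

If $Q|_K\ne0$, then $p=\rho=0$, so $t=O(\|y\|^2+s^2)$. For $\alpha>0$ this gives $r\gtrsim|t|$, as required. For $\alpha\le0$, use the curve over $(\tau v,0)$ with $Q(v)\ne0$. There $r=\alpha Q(v)^2\tau^4+O(\tau^5)$, so $\alpha=0$ and $r=O(\tau^6)$. By (2.3), $t=o(\tau^4)$, and hence $R_2(0,s)=0$. Again $r=t=0$ on $M\cap\{y=0\}$.

It remains to treat this last situation. The function $r\ge0$ vanishes on $\{y=0\}$ and has positive definite Hessian in $y$, so $r\asymp\|y\|^2$. By (2.3), the differential of $t|_M$ vanishes on $\{y=0\}$. Thus $t=O(\|y\|^2)=O(r)$, as required.

*Case 3: $\ell\ne0$.* The rank of $\ell$ is at most two, and rank two is excluded by (F2) and Lemma 2.3. So choose coordinates $x=(s,w)$ with $f_3=-s$. Then $\ell_1,\ell_2$ are multiples of $s$. Put $C=\{s\ge0\}$ and $e=(1,0)$. By (F2) we may take the 3-sequence in $C$.

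Suppose one of the multiples, say $\ell_2$, is positive. By (F2) we may assume $f_2=s-\phi(w)$ with $\phi=O(\|w\|^2)$. Then $x_n=(s_n,w_n)$ lies within $o(t_n^3)$ of the segment from $(0,w_n)$ to $(\phi(w_n),w_n)$. On this segment $f_2,f_3\le o(t_n^3)$, and $f_1$ is affine up to $O(t_n^4)$. So $F=o(t_n^3)$ at one endpoint. Hence $F$ has exact order in $(3,4)$ on one of the hypersurfaces $s=0$ and $s=\phi(w)$. There it is a maximum of two functions, contrary to Proposition 2.4.

Suppose next that neither multiple is positive and one, say $\ell_2$, is negative. Then $\ell_1=0$. For $h\in C$ and large $\beta$, the curve $th+\beta t^2e$ has $f_2,f_3\le0$. So $q_1\ge0$ on $C$, hence everywhere. It follows that $q_1(d,\cdot)=0$ and $c_1(d)\le0$, and the curve with $h=d$ gives $\kappa\ge4$.

Finally let $\ell_1=\ell_2=0$. From now on $f,a,Z,L,D,\Lambda$ refer to the pair $(f_1,f_2)$, and $Z',L',D'$ to its restriction to $\partial C$. By Lemma 2.2, $Z'=L'$ and $D'$ is closed. Also $d\in Z$ and $-a\in\operatorname{cl}D$. With $\mu$ from (F4), we have $\mu\in\Lambda(d)$ and $a_\mu\le0$.

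We claim that $d\in L$. If $d\notin\partial C$, the proof of Lemma 2.2(a) gives $\lambda\in\Lambda(d)$ with $a_\lambda>0$. This $\lambda$ is independent of $\mu$, and the claim follows.

If $d\in\partial C$, then $d\in L'$, so $2q(d,x)=s(x)b$ with $b_\mu=0$. Suppose $b\ne0$. The curves $\pm td+\beta t^2e$ show that $a+\beta b$ has entries of strictly opposite signs for every $\beta\ge0$. Say $a_1>0>a_2$. Then $b_1\ge0\ge b_2$. From $a_\mu\le0=b_\mu$ we get in turn $\mu_2>0$, $b_1>0$, and $\gamma a\le b$ for $\gamma=b_1/a_1$. Write $x_n/t_n=h_n+\beta_ne$ with $h_n\in\partial C$ and $\beta_n\ge0$. Then

$$q(h_n)+(t_n+\gamma\beta_n)(a+o(1))\le0 .$$

So $-a\in D'$, contrary to Lemma 2.2(b) on $\partial C$. This proves the claim.

The first assertion of Lemma 2.2(b) holds on $C$ for directions in $L\cap C$, because $y$ may be replaced by $-y$. Hence $-a\in\operatorname{cl}D\setminus D$. In particular $Z\ne L$. Also $L\subset\partial C$, since otherwise $D=D'$ would be closed. Thus $-d\in C$, and so $a\notin D$.

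By supporting the convex cone $D$ at $-a$, we can choose $\mu$ with $a_\mu=0$. Take $w\in Z\setminus L$. Then $q_\mu(w,\cdot)=0$, so $q(w,\cdot)=\nu(\cdot)a$ with $\nu\ne0$. Moreover $q(w)=0$ because $\pm a\notin D$. So (2.1) holds for a suitable $(w,y)$, and also for $(-w,-y)$. One of these two curves lies in $C$ for small $\tau>0$, a contradiction. □

**Theorem 2.6:** *If $N=2$, then $\kappa\notin(4,9/2)$.*

**Proof:** Suppose $4<\kappa<9/2$. By (F2) and Lemma 2.3, $\ell=0$. Fix a 4-sequence with direction $d\in Z$.

Given $\mu=(1,\omega)$ with $\omega\ge0$, call a number $\Gamma$ *admissible* if $\Gamma\le0$ and $\omega\Gamma=0$. At small $x\ne0$ where $f_2$ is admissible, we have $F=f_\mu>0$. Along the 4-sequence,

$$f_\mu\le o(t_n^4),\qquad f_2\le o(t_n^4),\qquad \omega f_2\ge f_\mu-o(t_n^4).$$

So if $f_\mu(x_n)=O(t_n^4)$ and $\rho_n/t_n^4\to\infty$, every finite limit of $f_2(x_n)/\rho_n$ is admissible.

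First let $Z\ne L$. By (F4), after renumbering, $q_\mu\ge0$ for some $\mu=(1,\omega)$. Let $W$ be the kernel of $q_\mu$ and $Y=W^\perp$. Then $Z=\{w\in W\mid q_2(w)\text{ is admissible}\}$. If $\omega>0$ and $q_2|_W\le0$, exchange the indices. This leaves the following Cases 1 and 2.

*Case 1: $Z\ne L$, and $q_2|_W$ takes a negative value and is indefinite if $\omega>0$.* Let $z\in Z\setminus\{0\}$ and $\eta\in Y$. There is $h=z+O(\sqrt t)$ in $W$ such that $f_2(th+t^2\eta)$ is admissible: take $h=z$ if $q_2(z)<0$, and use (F3) otherwise. Then

$$F(th+t^2\eta)=t^3c_\mu(h)+t^4E_\mu(z,\eta)+O(t^{9/2}).\tag{2.4}$$

So the odd function $c_\mu$ is nonnegative, hence zero, on $Z$.

If $\omega=0$, then $Z$ has interior points in $W$, so $c_\mu|_W=0$. If $\omega>0$, (F5) gives $c_\mu=\nu q_2$ on $W$ for a linear form $\nu$. Replacing $f_2$ by $(1-\nu/\omega)f_2$, we again get $c_\mu|_W=0$.

For the $Y$-component $y_n$ of $x_n$ we now have $f_\mu(x_n)=q_\mu(y_n)+O(\|y_n\|t_n^2+t_n^4)$. Hence $y_n/t_n^2\to\eta$ with $E_\mu(d,\eta)\le0$, and (2.4) gives $\kappa\ge9/2$.

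*Case 2: $Z\ne L$ and $q_2|_W\ge0$.* Here $Z$ is the kernel of $q_2|_W$. Write $W=Z\oplus V$. For $x=tz+t^{3/2}v+t^2y$ with $(z,v,y)$ bounded in $Z\times V\times Y$,

$$f_2=t^3(\Gamma+O(\sqrt t)),\qquad f_\mu=t^3c_\mu(z)+t^{7/2}c_\mu'(z)v+t^4(\Psi+O(\sqrt t)),$$

where

$$\Gamma=q_2(v)+2q_2(z,y)+c_2(z),\qquad\Psi=E_\mu(z,y)+\tfrac12c_\mu''(z)[v,v].$$

If $z\notin L$, then $q_2(z,\cdot)\ne0$ on $Y$. So for any $v$, a bounded choice of $y=y(t)$ makes $f_2=0$ and hence $f_\mu>0$. By oddness, first $c_\mu(z)=0$ and then $c_\mu'(z)v=0$. By density both identities hold for all $z\in Z$.

Write $x_n$ in the above form with $t=t_n$. The upper bounds on $f_\mu(x_n)$ and $f_2(x_n)$ give

$$\|y_n\|^2\lesssim1+\|y_n\|+\|v_n\|^2,\qquad\|v_n\|^2\lesssim1+\|y_n\|.$$

So there is a limit $(d,v,y)$ at which $\Psi\le0$ and $\Gamma$ is admissible.

A displacement of this point by $O(\sqrt t)$ makes $f_2$ admissible. If $\Gamma<0$, none is needed. If $\Gamma=0$ and $v\ne0$, rescale $v$. If $\Gamma=0$ and $v=0$, apply (F3) to the smooth function $t^{-3}f_2(tz+t^2y)$. At $t=0$ its Hessian in $(z,y)$ has a zero $yy$-block and a nonzero mixed block, so it is indefinite. In each case we get $F\le O(t^{9/2})$, a contradiction.

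*Case 3: $Z=L$.* Put $Y=L^\perp$. On $L$ we have $\max_i c_i\ge0$, and so $c_1c_2\le0$ by oddness. Hence on $L$

$$c=\chi\cdot(p_1,-p_2),\qquad p_1,p_2\ge0,\quad\chi\not\equiv0,$$

where either $\chi$ is a cubic form and the $p_i$ are constants, or $\chi$ is linear and the $p_i$ are quadratic forms. This is trivial if some $c_i$ vanishes on $L$. Otherwise it follows from (F5), with $\chi$ the product of the sign-changing irreducible factors of odd multiplicity in $c_1$. Put $p=(p_1,p_2)$.

Write $x_n=t_nh_n+y_n$ with $h_n\in L$ and $y_n\in Y$, and let $\delta_n=t_n^3\|c(h_n)\|$. Since $\max_i q_i\gtrsim\|y\|^2$ on $Y$, we have

$$\|y_n\|^2\lesssim\delta_n+t_n^4.\tag{2.5}$$

If $\delta_n=o(t_n^4)$, then $c(d)=0$, $y_n/t_n^2\to\eta$ and $E(d,\eta)\le0$. The curve $td+t^2\eta$ then gives $\kappa\ge5$. So assume $\delta_n\gtrsim t_n^4$ and $c(h_n)/\|c(h_n)\|\to\gamma$.

*Claim: If $c(d)=0$, then no $\eta\in Y$ and $\alpha\in\mathbb R$ satisfy $E(d,\eta)+\alpha\gamma\le0$.*

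The value $\alpha=0$ has just been excluded. For $\alpha\neq0$ we use a polynomial curve $h(\tau)$ in $L$ with

$$h(0)=d,\qquad c(h(\tau))=\alpha_0\tau^j\gamma+O(\tau^{j+1}),\qquad\alpha_0\ne0,\quad1\le j\le4 .$$

If $p(d)\ne0$, any line through $d$ on which $\chi\not\equiv0$ will do. If $p(d)=0$, then $\chi$ is linear and $d$ lies in the kernels of both $p_i$. The cone $p(L)$ is closed, so $(p_1,-p_2)(\xi)=\pm\gamma$ for some $\xi$. Take $h=d+\tau\xi+\tau^2\xi'$ with $\chi(\xi')\ne0$.

Suppose the inequality holds, and put $t=(\alpha_0/\alpha)\tau^j(1+\beta\tau)$. The function

$$t^{-4}f(th+t^2\eta)=c(h)/t+E(h,\eta)+O(t)$$

is smooth in $\tau$ and is $\le0$ at $\tau=0$. Its derivative there is a fixed vector minus $\beta\alpha\gamma$. Choose $\beta$ to annul one entry, and apply (F1) to the other component. This gives $F\le O(t^4\tau^2)=O(|t|^{9/2})$, which proves the Claim.

If $\delta_n=O(t_n^4)$, then $c(d)=0$, and passing to the limit in $f(x_n)/t_n^4$ contradicts the Claim. So assume $\delta_n/t_n^4\to\infty$. Then $y_n/\sqrt{\delta_n}\to v_0$ with $q(v_0)+\gamma\le0$. As $Z\cap Y=\{0\}$, the vector $\gamma$ has a negative entry. Number the functions so that $\gamma_2<0\le\gamma_1$, and choose $\mu=(1,\omega)\perp\gamma$.

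For every $z\in L$,

$$p_2(z)q_1+p_1(z)q_2\ge0.\tag{2.6}$$

Otherwise this fails at some $y$ and some $z$ with $\chi(z)\ne0$. Then $q(y)+\alpha c(z)<0$ for a suitable real $\alpha$, and $F<0$ along $t\alpha^{1/3}z+t^{3/2}y$.

Normalizing (2.6) at $z=h_n$ and passing to the limit gives $q_\mu\ge0$. Let $K$ be the kernel of $q_\mu$ in $Y$. It contains $v_0$, and $q_2$ is positive definite on it. For $\omega=0$ this follows from $Z=L$. For $\omega>0$, the equality $Z=L$ makes $q_2|_K$ definite, and $q(v_0)=-\gamma$ fixes the sign.

Put $\pi=p_1-\omega p_2$, so that $c_\mu=\chi\pi$ on $L$. We have $\pi\ge0$: this is clear for $\omega=0$, and for $\omega>0$ it follows from (2.6) at $v_0$. Also $\pi(h_n)/p_2(h_n)\to0$. Hence $L_0=\{z\in L\mid\pi(z)=0\}$ is a subspace containing $d$. On it $p_2\not\equiv0$, since otherwise $p_2\lesssim\pi$. If $\chi$ is cubic, then $\pi=0$ and $L_0=L$.

For $z\in L_0$, $\xi\in L$, $v\in K$ and $\eta\in Y$ consider

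$$h=z+\tau\xi,\qquad t=\tau^2\chi(h),\qquad x=th+t^2(v/\tau+\eta).\tag{2.7}$$

Where $t\ne0$, Taylor expansion gives

$$\tau^2t^{-4}f_2(x)=q_2(v)-p_2(z)+O(\tau),\qquad t^{-4}f_\mu(x)=\tau^{-1}c_\mu'(z)v+\Psi+O(\tau),$$

$$\Psi=\pi(\xi)+E_\mu(z,\eta)+c_\mu''(z)[\xi,v]+\tfrac12\chi(z)c_\mu''(z)[v,v].$$

The remainders are smooth in all the variables. If $q_2(v)=p_2(z)>0$, multiplying $v$ by a smooth factor $1+O(\tau)$ makes $f_2=0$. Choosing $\xi$ with $\chi(\xi)\neq0$, we then have $f_\mu>0$ for both signs of $\tau$, so $c_\mu'(z)v=0$. By scaling and density, $c_\mu'(z)v=0$ on $L_0\times K$.

Since $\gamma_2<0$, we have $\chi(h_n)>0$. Write $x_n$ in the form (2.7), with $\tau_n=(t_n/\chi(h_n))^{1/2}$, $\xi_n\perp L_0$ and $\eta_n\perp K$. From $\delta_n\asymp t_n^4p_2(h_n)/\tau_n^2$ we get $\tau_n\to0$. By (2.5), $v_n$ and $\tau_n\eta_n$ are bounded. Therefore

$$t_n^{-4}f_\mu(x_n)=\pi(\xi_n)+q_\mu(\eta_n)+O(1+\|\xi_n\|+\|\eta_n\|),$$

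and $\xi_n,\eta_n$ are bounded too. At the limit $(d,\xi,v,\eta)$ we have $\Psi\le0$, and $q_2(v)-p_2(d)$ is admissible.

If $p_2(d)=0$, then $v=0$. If $\chi$ is cubic and $\chi(d)=0$, then $\xi=0$. In either event $c(d)=0$ and $E_\mu(d,\eta)\le0$. Choosing $\alpha$ to annul the second entry of $E(d,\eta)+\alpha\gamma$, we contradict the Claim.

In the remaining event, $p_2(d)>0$, and $\chi$ is linear or $\chi(d)\ne0$. Use (2.7) at the limit point, with $\xi$ replaced by $\xi+\tau\xi'$, where $\chi(\xi')\ne0$. Then $t$ vanishes to order at most $4$ in $\tau$. The value of $f_2$ is admissible, either automatically or after a smooth rescaling of $v$. By (F1), $F\le O(t^4\tau^2)=O(|t|^{9/2})$ on one side of $\tau=0$. This contradiction ends the proof. □

## 3. Attained Orders

Every positive integer $j$ is the exact order of $\max(x^j,-x^j)$, and $S_N\subset S_{N+1}$. For the other orders, fix integers $1\le a\le b$ and put $\gamma=2b/a$.

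We first need a quartic form on $\mathbb R^{b+1}$, a variant of the usual chain examples (cf. [7]):

$$H(w)=\sum_{0\le i<j<b}(w_iw_{j+1}-w_{i+1}w_j)^2+\|w\|^2w_b^2 .$$

If $H(w)=0$, then $w_b,w_{b-1},\dots,w_1$ vanish in turn. So $H>0$ off the $w_0$-axis. Near that axis, with $w_0=1$, we have $w_j=w_1^j+O(\sqrt H)$ and $w_b=O(\sqrt H)$. Hence

$$H(w)\gtrsim|w_a|^\gamma\|w\|^{4-\gamma},\qquad H(1,s,\dots,s^b)\sim s^{2b}\quad(s\to0).\tag{3.1}$$

**Theorem 3.1:** *Every rational number $\ge9/2$ is the exact order of a maximum of two polynomials.*

**Proof:** In the variables $(w,z)\in\mathbb R^{b+1}\times\mathbb R$ put

$$f_2=\|w\|^4-z(w_a^2+z^2),\qquad f_1=z^3+H(w)-f_2,$$

and let $r=\|w\|$. If $z\le0$, then $F\ge r^4+|z|^3$. If $z\ge0$, then $z^3+H\le2F$, and (3.1) gives

$$r^4\le3F+zw_a^2\lesssim F+F^{1/3+2/\gamma}\,r^{2-8/\gamma}.$$

Thus $F\gtrsim\|(w,z)\|^k$ near $0$, where

$$k=\frac{6(\gamma+4)}{\gamma+6}=\frac{12a+6b}{3a+b}.$$

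Conversely, take $w$ proportional to $(1,s,\dots,s^b)$, with $r=s^{3a+b}$ and $z=r^4/w_a^2$. Then $z=o(r)$ and $F=2z^3+H\asymp s^{12a+6b}$. So $\kappa=k$. These values fill $\mathbb Q\cap[9/2,6)$.

For the rationals $\ge6$, take

$$f_1=f_2=H(w)+w_0^2(w_a-w_0^2)^2.\tag{3.2}$$

Outside a conic neighbourhood of the $w_0$-axis this is $\gtrsim\|w\|^4$. At $w=t(1,u)$ with $u$ small, it equals $t^4[H(1,u)+(u_a-t)^2]\gtrsim|t|^{4+\gamma}$. That order is attained for $u_j=s^j$ and $t=s^a$. Hence $\kappa=4+\gamma$. □

**Theorem 3.2:** *The three polynomials*

$$f_{1,2}=z^2+y(x^2+y^2)\pm(x^3-yz),\qquad f_3=-y$$

*on $\mathbb R^3$ have $\kappa=10/3$.*

**Proof:** By (F2) we may assume $y\ge0$. Then each of $z^2$, $yx^2$, $y^3$ and $|x^3-yz|$ is at most $F$. Hence $|x|^5\le Fx^2+F^{3/2}$, and so $\|(x,y,z)\|\lesssim F^{3/10}$. On the curve $(\tau^3,\tau^4,\tau^5)$ we have $F\sim2\tau^{10}$. □

**Theorem 3.3:** *Every rational number $2+b/a\ge3$ is the exact order of a maximum of four polynomials of degree at most three.*

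**Proof:** We first construct three quadratic polynomials that encode the power $s^{2b}$. Put $n=2b-2$, and use the variables $u=(s,w,z,y_1,\dots,y_n)$. For $1\le j\le n$ define

$$\beta_j=1,\quad k_j=\binom nj\quad(j\text{ odd});\qquad\beta_j=w,\quad k_j=\binom nj\frac{j^2}{j+1}\quad(j\text{ even}).$$

Division with remainder gives $s(1-s)=(1+js)l_j(s)-(j+1)/j^2$ with $l_j$ affine. Let $A(s)=1+\sum_{j\text{ even}}k_jl_j(s)$, and put

$$\begin{aligned}
g_1&=w^2+s^2-s,\\
g_2&=\sum_jk_j(jy_j^2-2\beta_jy_j)+sA(s)-z,\\
g_3&=\sum_jk_jy_j^2+sz-g_1-g_2 .
\end{aligned}$$

Set $\delta_j=y_j-s\beta_j/(1+js)$. In $g_3$, eliminate $z$ by means of $g_2$, complete the squares, and substitute $w^2=s(1-s)+g_1$. The partial fraction identity

$$\sum_{j=0}^n\binom nj\frac{(-1)^j}{1+js}=\frac{n!\,s^n}{\prod_{j=1}^n(1+js)}$$

then gives

$$g_3=\sum_jk_j(1+js)\delta_j^2+\frac{n!\,s^{2b}}{\prod_j(1+js)}-\Big(1+s^2\sum_{j\text{ even}}\frac{k_j}{1+js}\Big)g_1-(1+s)g_2.\tag{3.3}$$

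Near $u=0$, the same substitutions give $z=z_0(s)+O(\|\delta\|+|g_1|+|g_2|)$, where $z_0$ is analytic and $z_0(0)=0$. Consider the $b$ functions $s/(1+js)$ with $j=0$ or $j\le n$ odd. Their Taylor coefficients of degrees $1,\dots,b$ form a Vandermonde matrix. So there are constants $\alpha_j$ for which the linear form $\nu=z+\alpha_0s+\sum_{j\text{ odd}}\alpha_jy_j$ satisfies

$$\nu=s^a+O(|s|^{b+1}+\|\delta\|+|g_1|+|g_2|).\tag{3.4}$$

For $x=(t,tu)$ define

$$f_1=t^2g_1(u),\qquad f_2=t^2g_2(u),\qquad f_{3,4}=t^2\big[g_3(u)\pm(t-\nu(u)^2)\big].$$

These extend to polynomials in $x$ of degree at most three.

We check that $Z$ is the $t$-axis. At a point of $Z$ with $t\ne0$ we have $g_1\le0$, $g_2\le0$ and $g_3+\nu^2\le0$. The first inequality gives $s\ge0$, so all terms on the right of (3.3) are nonnegative. They must vanish, and $u=0$. At a point of $Z$ with $t=0$, the same inequalities hold for the quadratic parts. They give successively $w=s=0$, $y=0$ and $z=0$. Therefore $F\gtrsim\|x\|^2$ outside any conic neighbourhood of the axis.

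For small $(t,u)$ with $t\neq0$, put $\varepsilon=\max(0,F/t^2)$. Since $-g_i\ge|g_i|-2\varepsilon$ for $i=1,2$, (3.3) yields

$$\|\delta\|^2+s^{2b}+|g_1|+|g_2|+|t-\nu^2|\lesssim\varepsilon .$$

By (3.4), $|t|\lesssim\varepsilon^{a/b}$, that is, $F\gtrsim|t|^{2+b/a}$. Conversely, let $s\downarrow0$ along the curve $\delta=0$, $g_1=g_2=0$, $t=\nu^2$. There $t\sim s^{2a}$ and $F\asymp t^2s^{2b}$. Hence $\kappa=2+b/a$. □

Combining Sections 2 and 3, we obtain

**Corollary 3.4:** *The equalities (1.1) hold, and all the listed orders are attained by polynomial data.*

## 4. Sufficient Optimality Conditions of Real Order

For a smooth function $g$ with $g(0)=0$ and real $k\ge1$, put

$$g^{[k]}(d)=\liminf_{h\to d,\ t\downarrow0}t^{-k}g(th).$$

For problem (P), Basic Assumption 3.2 of [8] says that the functions $\varphi_i^{(j)}$ used there satisfy $\varphi_i^{(j)}\le f_i^{[j]}$. Theorem 3.3 of [8] further requires, for each $d\ne0$, that $\varphi_i^{(j)}(d)>0$ for some $i$ and some $j\le k$. So its hypotheses can be met exactly when the family $\mathcal G=\{f_1,\dots,f_N\}$ satisfies

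$$(T_k)\qquad\text{for every }d\ne0\text{ there is }g\in\mathcal G\text{ with }g^{[k]}(d)>0 .$$

By compactness of the unit sphere, $(T_k)$ implies strict local minimality of order $k$ for every real $k\ge1$. This remains true if $\mathcal G$ is enlarged to the family $\mathcal G_F$ of all smooth $g$ with $g(0)=0$ and $g\le F$ near $0$. That family contains every Lagrangian $\sum\lambda_i(x)f_i(x)$ with smooth convex weights.

**Theorem 4.1:** *Let $g$ be smooth with $g(0)=0$, and let $d\ne0$ and $1\le k<6$. If $g^{[k]}(d)>0$, then $g^{[j]}(d)>0$ for some integer $j\le k$.*

**Proof:** Let $\ell,q,c$ now refer to $g$, and suppose there is no such $j$. Since $\ell\ge0$ near $d$ and $\ell(d)\le0$, we have $\ell=0$ and $k\ge2$. Likewise $q\ge0$ near $d$ and $q(d)=0$. So $q\ge0$ everywhere, and $d$ lies in its kernel $W$.

By the implicit function theorem, local minimization of $g(w+y)$ over $y\in W^\perp$ gives a smooth function on $W$. The minimizer is $y=O(\|w\|^2)$, so the quantities $g^{[\cdot]}(d)$ are unchanged. We may therefore assume $q=0$. Then $k\ge3$, $c\ge0$ near $d$, and $c(d)=0$.

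Thus $c(d+u)=A(u)+c(u)$ with a quadratic form $A\ge0$. By oddness, $c$ vanishes on the kernel $V$ of $A$ (cf. the description of local minima of cubics in [1]). Minimize $t^{-3}g(t(d+v+y))$ locally over $y\in V^\perp$. The result is smooth in $(v,t)\in V\times\mathbb R$ and vanishes at $t=0$. So it equals $t\psi(v,t)$ with $\psi$ smooth.

For $t>0$ we have $\psi\gtrsim t^{k-4}$. Hence $k\ge4$ and $\psi(v,0)\ge0$. If $\psi(0,0)>0$, then $g^{[4]}(d)>0$. Otherwise $k\ge5$, and $k<6$ forces $\partial_t\psi(0,0)>0$. Then $\psi\gtrsim t$ and $g^{[5]}(d)>0$. Both alternatives contradict our supposition. □

The polynomials (3.2) show that the bound $6$ cannot be increased.

**Corollary 4.2:** *For $1\le k<6$, the family $\mathcal G_F$ satisfies $(T_k)$ if and only if $\kappa\le\lfloor k\rfloor$. Consequently this enlarged test detects every strict local minimizer of order $k$ of (P)*

*(a) for $N=2$ when $k<9/2$, but not when $k=9/2$;*

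*(b) for $N=3$ when $k<10/3$, but not when $k=10/3$;*

*(c) for $N\ge4$ when $k\le3$, but not for any non-integer $k\in(3,6)$.*

**Proof:** By Theorem 4.1, $(T_k)$ implies $(T_{\lfloor k\rfloor})$, and hence $\kappa\le\lfloor k\rfloor$. Conversely, if $\kappa\le\lfloor k\rfloor$, then $\sigma\langle d,x\rangle^{\lfloor k\rfloor}$ belongs to $\mathcal G_F$ for small $\sigma>0$ and serves the direction $d$. So the test misses a strict local minimizer of order $k$ exactly when $\lfloor k\rfloor<\kappa\le k$. Now apply (1.1). □

**Remarks:** (α) The exclusions of Section 2 extend to problems with finitely many smooth inequality constraints satisfying the Mangasarian–Fromovitz condition. The number $N$ then counts all active objective and constraint functions. Indeed, the local error bound for such constraints allows them to be included in the maximum, as in (F2).

(β) They do not extend to the infinite compact index sets allowed in [8]. For integers $0\le a<b$, the supremum of $\pm x\alpha^a-\alpha^b$ over both signs and $\alpha\in[0,1]$ has exact order $b/(b-a)$. This can be any rational number $\ge1$.

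(γ) For polynomial data, the best exponent in the Łojasiewicz gradient inequality at a strict local minimizer is $1-1/\kappa$ [9, Theorem 4.2]. For a maximum of two polynomials, the possible exponents are therefore exactly $0,\frac12,\frac23,\frac34$ and the rationals in $[\frac79,1)$.

(δ) The set $S_3$ contains $4$ and all rationals $\ge9/2$. We have not determined its other elements in $(10/3,9/2)$.
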